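\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\begin{document}

\title{Learning Coherency: Local Self-Tuning Control of Hybrid AC/DC Systems with Stable but Non-Passive Subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Topology-independent stability conditions for hybrid AC/DC systems typically ask for passive devices and for exactly equal steady-state converter gains on each DC grid. We show that a local self-tuning control can dispense with both. It uses no communication and no model of the grid. Consider any linear system that is stable at fixed converter setpoints, apart from the integrators of unregulated subnetworks, and that meets a condition at zero frequency. Under constant loads, every closed-loop trajectory converges to a droop steady state whose gains lie in prescribed ranges. For lossless load flow, the zero-frequency condition reduces to connectivity, one responsive resource, and overlapping gain ranges. The AC areas may contain grid-following converters, inner loops, and line and voltage dynamics of any order. With sufficiently fast adaptation, convergence also holds locally for nonlinear systems. A grid-forming version covers linear models with lossless quasi-static AC networks. By contrast, any fixed linear dual-port control can be destabilized on three buses by an arbitrarily small gain error or AC loss. The guarantees concern convergence of trajectories; persistent disturbances are not treated.
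\end{abstract}

\section{Introduction}
High voltage DC (HVDC) links increasingly join AC areas and DC grids that are planned by different operators and equipped by different vendors. Each operator can study its own subnetwork in detail, but rarely has a model of the others. One would therefore like the interlinking converters to pass frequency support between subnetworks while ensuring that stable parts form a stable whole.

Dual-port grid-forming (GFM) control provides such support by tying the AC frequency of a converter to its DC voltage. Suboti\'c and Gro\ss{} prove stability of this control when the voltage-to-frequency gains on each DC grid are equal \cite[Condition~1]{SG}. Saba and Gro\ss{} \cite{SabaGross}, whose work is our starting point, allow general control transfer functions $k_i(s)$ and arbitrary AC topologies. Their theorem has two kinds of hypotheses. First, each bus must be passive, which rules out their model of a grid-following (GFL) converter. Second, the controls on each DC grid must be coherent: the gains $k_i(0)$ must agree exactly, and the remaining mismatch must be small relative to the DC coupling. Passivity also underlies the analysis of interlinking converters in \cite{WL}.

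For AC systems, decentralized certificates now accommodate heterogeneous devices and line dynamics \cite{PM,SabaGross2,HL,Gorbunov}. They require the devices to satisfy compatible frequency-domain constraints. Adaptive droop gains for hybrid systems have been derived from a system-wide optimal power flow \cite{DL}. We know of no local converter control that has been proved to work for arbitrary interconnections of stable AC and DC subnetworks without passivity or matched gains.

This paper gives such a control. Each converter adjusts at most four gains by correlating the rates of change of its own terminal signals. Our results are as follows.
\begin{itemize}[leftmargin=*]
\item Let a linear system be stable at fixed converter setpoints, apart from integrators, and satisfy a condition at $s=0$. For constant loads, the self-tuning control converges from every initial state to a droop steady state (Theorem~\ref{thm:main}). The power droop keeps its design value, and the voltage-to-frequency gains stay in prescribed ranges. No other condition is placed on the dynamics if the converters accept power setpoints. Converters that impose their frequency need one further condition, which holds for the lossless networks and the technologies of \cite{SabaGross} when each area is stable or passive and has a voltage source of its own.
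\item With setpoint interfaces and fast adaptation, the result holds for nonlinear systems near an operating point, and the learning transient can be made arbitrarily small (Theorem~\ref{thm:nonlinear}).
\item No fixed linear dual-port control has this property. An arbitrarily small gain error or AC loss destabilizes some three-bus system (Theorem~\ref{thm:fixed}).
\end{itemize}

Several ingredients are classical. Gradient adaptation around a positive real error model goes back to \cite{Parks,Fradkov}; see \cite{BS} for non-quadratic distances between gains. We work with time derivatives of signals, as in velocity-form gain scheduling \cite{Kaminer} and Krasovskii passivity \cite{Kawano}. Slowing a loop around a stable plant is the idea behind tuning regulators \cite{Davison,LT}. Decentralized adaptive stabilization under structural conditions is studied in \cite{GS}, and stabilization by exhaustive search in \cite{Martensson}. The present problem requires two further steps. We show that data at $s=0$ alone guarantee a passivating tuning within a fixed four-parameter family. We then prove convergence to a droop characteristic, although the equilibrium is unknown, moves with the gains, and has directions in which the error model is not strictly passive.

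Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:fixed} the obstruction for fixed controls. The control is defined in Sec.~\ref{sec:control} and analyzed in Sec.~\ref{sec:stability}. Sec.~\ref{sec:app} verifies the conditions for three classes of systems, and Sec.~\ref{sec:conclusion} discusses limitations. All proofs are in the Appendix.

\section{Interconnected System Model}\label{sec:model}
The system consists of AC areas and DC grids, called subnetworks, joined by $n$ interlinking converters. All signals are deviations from an operating point. Converter $i$ has AC frequency $\omega_i$ and DC voltage $v_i$, and $q_i$ denotes its transfer from the DC side to the AC side. Per-converter parameters written without an index, such as $\alpha$ or $m$, denote diagonal matrices.

The \emph{plant} is everything except the outer controls of the interlinking converters. With AC angles measured relative to a reference in each area, its linear model is
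\begin{equation}\label{eq:plant}
\dot\xi=A_0\xi+B_0q+d_\xi,\qquad
\omega=C_\omega\xi+D_\omega q+X\dot q+d_\omega,\qquad
v=C_v\xi+d_v,
\end{equation}
where $d=(d_\xi,d_\omega,d_v)$ represents the loads. We consider two interfaces.

\subsubsection{Setpoint interface}
The outer control sends $q_i$ to an inner power or current loop and measures $\omega_i$ and $v_i$. Inner loops and measurement filters belong to the plant, and $D_\omega=X=0$.

\subsubsection{Grid-forming interface}
As in \cite{SabaGross,SG}, the outer control imposes $\omega_i$, and $q_i$ is the resulting AC power. Here $X$ is the reactance matrix seen from the converters. It is invertible, so $q$ is a state.

We call a subnetwork \emph{unregulated} if none of its resources responds to frequency or DC voltage in steady state. Examples are a pure HVDC grid and an AC area with only synchronous condensers and renewables at their maximum power point (MPP). Such a subnetwork integrates its power imbalance.

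\section{Fragility of Fixed Converter Controls}\label{sec:fixed}
Consider two converters with DC capacitances $C_i>0$ and linear controls
\begin{equation}\label{eq:fixed}
s\theta_i=\omega_i=k_i(s)v_i-m_i(s)q_i,\qquad k_i(0)=\alpha_i>0,
\end{equation}
where $k_i$ and $m_i$ are arbitrary real rational functions without a pole at the origin. The converters are joined by a DC line and an AC line, and converter 2 is connected to a generator at bus 0:
\begin{subequations}\label{eq:three}
\begin{align}
C_1sv_1&=-q_1-g(v_1-v_2), & C_2sv_2&=-q_2-g(v_2-v_1),\\
w_1q_1&=b_{12}(\theta_1-\theta_2), & w_2q_2&=b_{12}(\theta_2-\theta_1)+b_{20}(\theta_2-\theta_0),\\
s\theta_0&=z_0(s)\,b_{20}(\theta_2-\theta_0).
\end{align}
\end{subequations}
The generator model $z_0$ is rational without a pole at the origin. The $w_i>0$ are marginal loss factors, equal to one for lossless lines. If the line between the converters has $R/X$ ratio $\rho$ and operating angle $\delta$, then $w_2/w_1=(1+\rho\tan\delta)/(1-\rho\tan\delta)$.

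\begin{theorem}[\textbf{Fixed controls are not topology independent}]\label{thm:fixed}
Suppose $w_1\alpha_1\neq w_2\alpha_2$. After possibly exchanging the labels of the converters, there are $b_{12},b_{20},g>0$ for which \eqref{eq:fixed}--\eqref{eq:three} has a mode with $\Re(s)>0$.
\end{theorem}

Thus the equal-gain assumption of \cite{SabaGross,SG} cannot be relaxed to a network-independent tolerance. A voltage sensor error violates it. Even identical converters with perfect sensors can fail when a loaded AC line has losses, because the gains that are coherent then depend on the power flow. This suggests letting the converters find their gains.

\section{Self-Tuning Dual-Port Control}\label{sec:control}
For a local signal $y_i$, define its washout $\tilde y_i=y_i-y_i^{\rm f}$, where $\tau_i\dot y_i^{\rm f}=\tilde y_i$ and $\tau_i>0$. Converter $i$ enforces
\begin{equation}\label{eq:law}
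\omega_i=\alpha_iv_i-m_iq_i+\beta_i\tilde v_i-\gamma_i\tilde\omega_i-h_i\tilde q_i+c_i .
\end{equation}
The first two terms are the control of \cite{SG}, with a fixed droop $m_i>0$. The terms in $\beta_i$ and $\gamma_i$ add phase lead. The term in $h_i$ inserts the operational reactance $h_i\tau_i/(1+\tau_is)$ and so acts as a virtual damper circuit. The offset $c_i$ is defined below. With
\[
\vartheta_i=(\alpha_i,\beta_i,\gamma_i,h_i),\qquad
\varphi_i=(v_i,\tilde v_i,-\tilde\omega_i,-\tilde q_i),
\]
the law reads $\omega_i+m_iq_i=\vartheta_i^\T\varphi_i+c_i$. For the grid-forming interface we omit $\beta_i$ and $\gamma_i$, so that $\vartheta_i=(\alpha_i,h_i)$ and $\varphi_i=(v_i,-\tilde q_i)$.

Each gain $\vartheta_{il}$ has an open range $(\underline\vartheta_{il},\overline\vartheta_{il})$. For $\beta_i$, $\gamma_i$, and $h_i$ it is $(0,\infty)$. For $\alpha_i$ it is an interval $I_i\subseteq(0,\infty)$ chosen by the designer, for example a tolerance band around a nominal gain. The adaptation is
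\begin{subequations}\label{eq:adapt}
\begin{align}
\dot\vartheta_{il}&=-\sigma_{il}(\vartheta_{il})\,\dot q_i\,\dot\varphi_{il},
&\sigma_{il}(x)&=\mu_{il}\,(x-\underline\vartheta_{il})(1-x/\overline\vartheta_{il}),\label{eq:gain}\\
\dot c_i&=-\dot\vartheta_i^\T\varphi_i-\kappa_ic_i,
&\dot\kappa_i&=-\nu_i(\kappa_ic_i)^2,\label{eq:offset}
\end{align}
\end{subequations}
with rates $\mu_{il},\nu_i>0$ and the convention $x/\infty=0$. Initial gains always lie in their ranges, and $\kappa_i(0)>0$. The parameters $m_i,\tau_i,\mu_{il},\nu_i$ need not agree between converters.

The offset absorbs the immediate effect of a gain change and is then released at rate $\kappa_i$. Differentiating \eqref{eq:law} and integrating the equation for $\kappa_i$ give
\begin{equation}\label{eq:rate}
\dot\omega_i+m_i\dot q_i=\vartheta_i^\T\dot\varphi_i-\kappa_ic_i,
\qquad
\int_0^t(\kappa_ic_i)^2\le\frac{\kappa_i(0)}{\nu_i}.
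\end{equation}

For constant $d$, the closed loop is a smooth ordinary differential equation. With the setpoint interface, $m_i+h_i>0$, so \eqref{eq:law} determines $q_i$ and \eqref{eq:rate} determines $\dot q_i$. With the grid-forming interface, \eqref{eq:law} determines $\omega_i$ and \eqref{eq:plant} determines $\dot q$. An unknown positive gain in a voltage sensor only rescales $\alpha_i$, $\beta_i$, their ranges, and their rates. Such errors are therefore included in what follows.

\section{Stability Analysis}\label{sec:stability}
\subsection{Analytical Conditions}
\begin{condition}[\textbf{Stability at constant transfers}]\label{c:stable}
Every eigenvalue of $A_0$ has negative real part, except possibly a semisimple eigenvalue at zero.
\end{condition}
Under Condition~\ref{c:stable}, there are coordinates $\xi=(\eta,\zeta)$ in which
\begin{equation}\label{eq:split}
\dot\eta=B^\T q+d_\eta,\qquad \dot\zeta=A\zeta+B_\zeta q+d_\zeta,
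\end{equation}
with $A$ Hurwitz. Let $R_\omega$ and $R_v$ be the coefficients of $\eta$ in $\omega$ and $v$. The transfer matrices from $q$ to $\omega$ and to $v$ are
\[
\tfrac1sR_\omega B^\T+Z_\omega(s)+Xs
\qquad\text{and}\qquad
\tfrac1sR_vB^\T+Z_v(s),
\]
with $Z_\omega$ and $Z_v$ stable and proper. The steady states under the droop law $\omega=\alpha v-mq$ solve a linear system in $(q,\eta)$ with matrix
\[
S(\alpha)=\begin{bmatrix}Z_\omega(0)-\alpha Z_v(0)+m&R_\omega-\alpha R_v\\ B^\T&0\end{bmatrix}.
\]

\begin{condition}[\textbf{Zero-frequency condition}]\label{c:static}
There are a diagonal matrix $W=\diag\{w_i\}\succ0$ and gains $\alpha_i^\star\in I_i$ such that
\begin{enumerate}[leftmargin=*]
\item $W(R_\omega-\alpha^\star R_v)=BQ$ for some $Q=Q^\T\succ0$,
\item $q^\T W\big(Z_\omega(0)-\alpha^\star Z_v(0)+m\big)q>0$ for all real $q\neq0$ with $B^\T q=0$,
\item $S(\alpha)$ is invertible whenever $\alpha_i\in I_i$ for all $i$.
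\end{enumerate}
\end{condition}

\begin{condition}[\textbf{Grid-forming interface only}]\label{c:gfm}
For the same $W$ and $\alpha^\star$, the matrix $WX$ is symmetric positive definite, and the inequality in Condition~\ref{c:static}.2 holds for all real $q\neq0$.
\end{condition}

Condition~\ref{c:stable} asks that the system be stable when the converters hold their transfers, except that unregulated subnetworks may drift. Condition~\ref{c:static}.1 says that these subnetworks store their imbalance in a positive inertia or capacitance $Q$. Condition~\ref{c:static}.2 says that a steady transfer meets a positive total droop, and Condition~\ref{c:static}.3 that the steady state is unique. None of the three restricts the frequency response away from $s=0$. The converters do not know $W$ or $\alpha^\star$.

\begin{theorem}[\textbf{Frequency and DC voltage convergence}]\label{thm:main}
Let the plant \eqref{eq:plant} satisfy Conditions~\ref{c:stable} and~\ref{c:static}, and also Condition~\ref{c:gfm} if the interface is grid-forming. Let $d$ be constant. Then the following hold for the control \eqref{eq:law}--\eqref{eq:adapt} with any positive $\tau_i,\mu_{il},\nu_i$.
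\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Every solution exists for all $t\ge0$ and converges to an equilibrium. The gains converge to points inside their ranges, $c\to0$, and the limit satisfies
\begin{equation}\label{eq:droop}
\omega_i=\alpha_i^\infty v_i-m_iq_i,\qquad \alpha_i^\infty\in I_i .
\end{equation}
\item For Lebesgue almost every initial state, the linear system obtained by freezing the gains at their limits has no eigenvalue with positive real part.
\end{enumerate}
\end{theorem}

By \eqref{eq:droop}, convergence is not obtained by disconnecting the subnetworks. The steady-state droop $m_i$ is unchanged, and the transient gains remain finite. The limits $\alpha_i^\infty$ need not equal $\alpha_i^\star$, because adaptation stops when the transient dies out.

A linear model is informative only if the learning transient is small. The next result shows that this can be arranged.

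\begin{theorem}[\textbf{Nonlinear systems}]\label{thm:nonlinear}
Consider the setpoint interface and a plant
\[
\dot\xi=f(\xi,q,p),\qquad (\omega,v)=f_{\rm o}(\xi,p),
\]
where $p$ is a constant vector of loads or other parameters. Let $f$ and $f_{\rm o}$ be twice continuously differentiable and vanish at the origin, and let the linearization there satisfy Conditions~\ref{c:stable} and~\ref{c:static}. Fix the controller parameters, $\vartheta(0)$, and $\kappa(0)$. There are $\varepsilon_0,K>0$ with the following property for all $\varepsilon\in(0,\varepsilon_0]$.

Use the rates $\mu_{il}/\varepsilon^2$ and $\nu_i/\varepsilon^2$. If $p$ and the initial plant, filter, and offset states have norm at most $\varepsilon$, then these states have norm at most $K\varepsilon$ for all $t\geq0$, and the solution converges to an equilibrium satisfying \eqref{eq:droop}.
\end{theorem}

The initial gains in Theorem~\ref{thm:nonlinear} need not be stabilizing or close to stabilizing gains.

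\subsection{Simplified Conditions}
Condition~\ref{c:static} can be checked from the load flow. Let $\mathcal N_k$ be the set of converters attached to subnetwork $k$. Let $\hat v$ collect all DC bus voltages, let $\hat q$ be $q$ extended by zeros to those buses, and let $L_{\rm dc}$ be the Laplacian of the DC conductances. We say that the plant has a \emph{standard load flow} if the hybrid network is connected and the following hold for $d=0$.
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item At each equilibrium, the converters in AC area $k$ have a common frequency $\bar\omega_k$, and
\begin{equation}\label{eq:lf}
D_k\bar\omega_k=\sum\nolimits_{i\in\mathcal N_k}w_iq_i,\qquad (L_{\rm dc}+D_{\rm dc})\hat v=-\hat q .
\end{equation}
Here $w_i>0$ are marginal loss factors. The responses $D_k\ge0$ and the diagonal matrix $D_{\rm dc}\succeq0$ are not all zero.
\item The vector $\eta$ has one entry $\eta_k$ per unregulated subnetwork. It enters the terminal frequencies or voltages of that subnetwork with coefficient one, and no other output. For some $M_k>0$, $M_k\dot\eta_k$ equals $\sum_{i\in\mathcal N_k}w_iq_i$ for an AC area and $-\sum_{i\in\mathcal N_k}q_i$ for a DC grid.
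\end{enumerate}

\begin{lemma}\label{lem:lf}
Let the plant satisfy Condition~\ref{c:stable} and have a standard load flow. Suppose that for each DC grid $j$ there is $a_j>0$ with
\begin{equation}\label{eq:overlap}
\alpha_i^\star\coloneqq a_j/w_i\in I_i\qquad\text{for all }i\in\mathcal N_j .
\end{equation}
Then Condition~\ref{c:static} holds if all $w_i=1$. It also holds for general $w_i$ if, for every AC area $k$ and all $\alpha_i\in I_i$,
\begin{equation}\label{eq:reserve}
D_k>\sum\nolimits_{i\in\mathcal N_k}\frac{w_i(\alpha_i-\alpha_i^\star)^2}{4m_i\alpha_i\alpha_i^\star}.
\end{equation}
\end{lemma}

In the lossless case, equality of the gains is thus replaced by overlap of their ranges. With $I_i=(0,\infty)$, no agreement between converters is needed at all.

\section{Application to Common Technologies}\label{sec:app}
In this section a DC grid is a connected network of lines with positive resistance and nonnegative inductance. Each bus has a positive capacitance and a resource with nonnegative voltage droop, such as the battery and PV models of \cite{SabaGross}. Cables with any number of $\pi$-sections are included. In the first two subsections the DC grids are linearized at no load, as in \cite{SabaGross}.

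\subsection{Grid-Forming Converters on Lossless AC Networks}
Let each AC area be a connected, lossless, quasi-static network. Each bus $b$ other than an interlinking converter absorbs the power $y_b(s)\omega_b$, where $y_b$ is real rational and finite at $s=0$. In the notation of \cite{SabaGross}, $y_b=g_b^{-1}k_b^{-1}$. As $s\to\infty$, we assume that either $sy_b(s)\to\infty$, as for machines and GFM units, or $sy_b(s)\to0$, as for GFL units. Each area must have at least one bus of the first kind. Realizations are taken to have no hidden modes in the closed right half-plane. Each area is of one of two types:
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item It is asymptotically stable at constant converter powers, and $\sum_by_b(0)>0$.
\item Every $y_b$ is positive real and analytic on the imaginary axis, with $y_b(0)=0$ and $\Re\,y_b(\mathrm j\Omega)>0$ for $\Omega\neq0$.
\end{enumerate}
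Type (A1) allows GFL converters, hydro turbines, and other non-passive devices. Type (A2) covers unregulated areas of synchronous condensers with the damper model of \cite{SabaGross} and of dual-port renewables at their MPP.

\begin{corollary}\label{cor:gfm}
Suppose that such a system is connected, that at least one subnetwork is regulated, and that the ranges $I_i$ on each DC grid have a common point. Then the conclusions of Theorem~\ref{thm:main} hold for the grid-forming interface. If all $y_b$ are positive real, they also hold with $h_i$ omitted, so that each converter adapts only $\alpha_i$.
\end{corollary}

There is no bound on the DC coupling strength or on the initial mismatch within the ranges. With a stable, proper generator model and $z_0(0)>0$, the lossless systems of Theorem~\ref{thm:fixed} belong to this class.

\subsection{Black-Box AC Areas}
Now use the setpoint interface. Let each AC area, together with the inner loops of its converters, be any asymptotically stable linear system driven by $q$. Its outputs are the measured frequencies and the powers $P$ drawn from the DC grids. The modulation is assumed to compensate the DC voltage, so that $v$ does not act on the area. In steady state, let $P=q$ and $D_k\bar\omega_k=\sum_{i\in\mathcal N_k}w_iq_i$ with $D_k,w_i>0$; that is, extra injection raises the frequency. The area may be meshed, lossy, and loaded. It may contain line dynamics, voltage controls, phase-locked loops, and full-order machines.

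\begin{corollary}\label{cor:box}
Suppose that such a system is connected and satisfies \eqref{eq:overlap}, and that either all $w_i=1$ or \eqref{eq:reserve} holds. Then it satisfies Conditions~\ref{c:stable} and~\ref{c:static}. Hence Theorem~\ref{thm:main} applies to it, and Theorem~\ref{thm:nonlinear} applies to nonlinear systems with this linearization.
\end{corollary}

\subsection{Loaded Multi-Terminal HVDC}
Finally, let one unregulated DC grid join $n$ asynchronous AC areas, with one converter per area. At the operating point, converter $i$ has DC voltage $V_i>0$ and draws a DC current $J_i$ of any size and sign. Let $q_i$ be the setpoint deviation of this current, tracked through a stable filter with unit steady-state gain. Each area is any asymptotically stable, strictly proper linear system from injected power to measured frequency, with steady-state gain $1/D_i>0$.

\begin{corollary}\label{cor:loaded}
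If $I_i\subseteq(\max\{0,J_i/D_i\},\infty)$ for all $i$, then the linearization of this system satisfies Conditions~\ref{c:stable} and~\ref{c:static}. Hence Theorems~\ref{thm:main} and~\ref{thm:nonlinear} apply.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}
Fixed linear dual-port controls need exact coherency to be stable on all networks, and sensor errors and losses destroy it. A local self-tuning control removes this requirement, together with the requirement of passive devices. What remains is stability at constant converter transfers and a condition at zero frequency, with one additional condition for converters that impose their frequency.

The results have limits. They establish convergence of trajectories, and equilibria with badly tuned gains can still be unstable. The control uses first derivatives of local signals. Loads are constant after the last event; under persistent noise, adaptive gains can drift \cite{Rohrs}, and a robust modification remains to be analyzed. Converter limits are not modeled. Systems that are unstable at constant transfers, such as an area that relies on an interlinking converter to form its voltage, are not covered. Validation in electromagnetic transient simulations is also left for future work.

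\appendices
\section{Preliminary Results}
Throughout this appendix the plant satisfies the conditions of Theorem~\ref{thm:main}. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_t$ for the norm of $L^2(0,t)$. Transfer matrices act on signals from zero initial state. Define
\[
R=R_\omega-\alpha^\star R_v,\qquad Z=Z_\omega-\alpha^\star Z_v,\qquad F(s)=\diag\{(1+\tau_is)^{-1}\}.
\]
The washout filter is $I-F(s)=\tau sF(s)$.

\begin{lemma}[\textbf{A passivating tuning}]\label{lem:ref}
There are $T\ge0$ and $h^\star,\varrho>0$, with $T>0$ for the setpoint interface and $T=0$ for the grid-forming interface, such that
\[
E(s)=TF(s)RB^\T+\big(I+TsF(s)\big)Z(s)+m+h^\star\big(I-F(s)\big)
\]
satisfies $\int_0^tu^\T WEu\ge\varrho\|W^{1/2}u\|_t^2$ for all $t$ and all $u\in L^2(0,t)$.
\end{lemma}
\begin{proof}
By Condition~\ref{c:static}.1, $WE(0)=TBQB^\T+W(Z(0)+m)$. The symmetric part of the second term is positive definite on $\ker B^\T$. By Finsler's lemma, the symmetric part of the sum is positive definite for large $T$. Under Condition~\ref{c:gfm}, $T=0$ suffices. Fix $T$ accordingly.

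For $h^\star=0$, the matrix $E$ is stable and proper. The Hermitian part of $WE(\mathrm j\Omega)$ is therefore bounded, and it is uniformly positive definite on some interval $|\Omega|\le\Omega_0$. The last term of $E$ adds
\[
h^\star\diag\big\{w_i\tau_i^2\Omega^2/(1+\tau_i^2\Omega^2)\big\},
\]
which is nonnegative and, for $|\Omega|\geq\Omega_0$, grows uniformly with $h^\star$. For large $h^\star$, the Hermitian part is thus at least $\varrho W$ at all frequencies, for some $\varrho>0$. Parseval's identity, applied to $u$ extended by zero, gives the claim.
\end{proof}

Set $\vartheta_i^\star=(\alpha_i^\star,\,T\alpha_i^\star/\tau_i,\,T/\tau_i,\,h^\star)$, or $\vartheta_i^\star=(\alpha_i^\star,h^\star)$ for the grid-forming interface. These gains lie in their ranges. Define
\[
U(\vartheta)=\sum_{i,l}w_i\int_{\vartheta_{il}^\star}^{\vartheta_{il}}\frac{x-\vartheta_{il}^\star}{\sigma_{il}(x)}\,\mathrm dx .
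\]
Each summand is nonnegative and tends to infinity at both ends of its range. Hence every sublevel set of $U$ lies in a compact box inside the ranges.

The next lemma allows $d$ to vary, so that it also applies to nonlinear plants. Let $z=(q,\eta,\zeta)$.

\begin{lemma}[\textbf{A priori estimates}]\label{lem:est}
Fix $\vartheta(0)$, $\kappa(0)$, and $K_1>0$. Consider a closed-loop solution on $[0,t]$ whose other initial states have norm at most $K_1$. Let $d$ be continuously differentiable, and constant for the grid-forming interface, and suppose
\begin{equation}\label{eq:small}
\sup\nolimits_{[0,t]}|d|\le K_1,\qquad \|\dot d\|_t\,\big(1+\|\dot\eta\|_t\big)\le1 .
\end{equation}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There are a constant $K$ and a compact box inside the ranges, both independent of $t$, $d$, and the solution, such that the following hold. The gains stay in the box, $\|\dot z\|_t\le K$, and $z$, $c$, and the filter states are bounded by $K$ on $[0,t]$.
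\item If \eqref{eq:small} holds for all $t\ge0$, then $\vartheta$ has a limit $\vartheta^\infty$, each $\kappa_i$ has a positive limit, and $c$ and the washout signals tend to zero. Moreover $z-\Lambda(\vartheta^\infty)d\to0$, where $\Lambda$ is a continuous matrix function determined by the plant and $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Below, $K$ denotes constants with the independence stated in (a). The equations bound $\dot\eta(0)$, $\dot\zeta(0)$, $X\dot q(0)$, and the initial derivatives of the filter states by such a constant.

\emph{Step 1: the gains and $\|\dot q\|_t$ are bounded.}
Let $e_i=\omega_i+m_iq_i-\vartheta_i^{\star\T}\varphi_i$, that is,
\[
e=(\omega-\alpha^\star v)+T\tau^{-1}(\tilde\omega-\alpha^\star\tilde v)+mq+h^\star\tilde q .
\]
We compute $\dot e$ in two ways. By \eqref{eq:rate}, $\dot e_i=(\vartheta_i-\vartheta_i^\star)^\T\dot\varphi_i-\kappa_ic_i$. With \eqref{eq:gain} this gives
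\begin{equation}\label{eq:e1}
\dot q^\T W\dot e=-\dot U-\dot q^\T W\kappa c .
\end{equation}
Next, differentiate the plant and filter equations. Use $TX=0$ and
\[
sF(R\dot\eta)=FR(B^\T\dot q+\dot d_\eta)+\text{decaying exponentials}
\]
to obtain
\begin{equation}\label{eq:e2}
\dot e=R\dot\eta+X\ddot q+E\dot q+r .
\end{equation}
Here $r$ is the response of a fixed stable proper system to $\dot d$ and to the initial data, so $\|r\|_t\le K(1+\|\dot d\|_t)$.

Condition~\ref{c:static}.1 gives $\dot q^\T WR\dot\eta=(\ddot\eta-\dot d_\eta)^\T Q\dot\eta$. Put
\[
V=U+\tfrac12\dot\eta^\T Q\dot\eta+\tfrac12\dot q^\T WX\dot q\ \geq\ U .
\]
Equations \eqref{eq:e1} and \eqref{eq:e2} yield
\[
\dot V+\dot q^\T WE\dot q=-\dot q^\T W(r+\kappa c)+\dot d_\eta^\T Q\dot\eta .
\]
Integrating and using Lemma~\ref{lem:ref} and Young's inequality, we find
\begin{equation}\label{eq:energy}
V(t)+\frac\varrho2\|W^{1/2}\dot q\|_t^2
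\le V(0)+\frac1{2\varrho}\|W^{1/2}(r+\kappa c)\|_t^2+\|\dot d_\eta\|_t\|Q\dot\eta\|_t .
\end{equation}
By \eqref{eq:rate} and \eqref{eq:small}, the right side is at most $K$. The same holds at all earlier times. Thus $\|\dot q\|_t\le K$, and the gains stay in a compact box.

\emph{Step 2: the remaining rates are square integrable.}
Call a signal $y$ \emph{dominated} if $\|y\|_t\le K$. The signals $\dot q$, $\dot d$, and $\kappa c$ are dominated. By \eqref{eq:split}, so are $\ddot\eta$, $\dot\zeta$, and $\ddot\zeta$. A washout of $\dot\eta$ is a stable filter of $\ddot\eta$ plus a decaying exponential. Hence the derivatives of all washout signals in \eqref{eq:law} are dominated; note that $\tilde\omega$ occurs only when $X=0$. By \eqref{eq:rate}, $\dot\omega-\alpha\dot v$ is dominated. Therefore so is
\[
N\dot\eta+X\ddot q,\qquad N\coloneqq R_\omega-\alpha R_v .
\]

Let $F_0=1/(1+s)$. Integration by parts shows that $F_0(X\ddot q)$ is dominated, so $F_0(N\dot\eta)$ is dominated. At each time $u\le t$,
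\[
\big|F_0(N\dot\eta)(u)-(F_0N)(u)\,\dot\eta(u)\big|
\le K\int_0^u\mathrm e^{-(u-u_1)}\int_{u_1}^u|\ddot\eta(u_2)|\,\mathrm du_2\,\mathrm du_1
\le K\,(F_0|\ddot\eta|)(u).
\]
Thus $(F_0N)\dot\eta$ is dominated. Now
\[
(F_0N)(u)=(1-\mathrm e^{-u})\big(R_\omega-\bar\alpha(u)R_v\big),
\]
where $\bar\alpha(u)$ is an average of past values of $\alpha$ and so lies in the same box. By Condition~\ref{c:static}.3, $R_\omega-\bar\alpha R_v$ has full column rank, uniformly on the box. Hence $(1-\mathrm e^{-u})\dot\eta(u)$ is dominated. So is $\mathrm e^{-u}\dot\eta(u)$, because $|\dot\eta(u)|\le|\dot\eta(0)|+\sqrt u\,\|\ddot\eta\|_t$.

It follows that $\dot\eta$ is dominated, and then so are $\dot v$, $\dot\varphi$, $\dot\omega$, and $X\ddot q$. By \eqref{eq:gain} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tv}
\int_0^t|\dot\vartheta|\le K .
\end{equation}

\emph{Step 3: the signals themselves are bounded.}
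Let $\psi$ collect $\dot\eta$, $\dot\zeta$, $X\dot q$, and the washout signals. A washout satisfies $\dot{\tilde y}_i=\dot y_i-\tilde y_i/\tau_i$, so Step 2 shows that $\psi$ and $\dot\psi$ are both dominated. Hence
\[
|\psi(u)|^2\le|\psi(0)|^2+2\|\psi\|_t\|\dot\psi\|_t\le K\qquad(u\le t).
\]
Substitute $\zeta=A^{-1}(\dot\zeta-B_\zeta q-d_\zeta)$ into the outputs, insert these into \eqref{eq:law}, and append $B^\T q=\dot\eta-d_\eta$. This expresses $S(\alpha)(q,\eta)$ as a linear function of $(d,c,\psi)$ with coefficients continuous in $\vartheta$. By Condition~\ref{c:static}.3,
\begin{equation}\label{eq:level}
z=\Lambda(\vartheta)d+\Lambda_1(\vartheta)(c,\psi)
\end{equation}
with $\Lambda$ and $\Lambda_1$ continuous. Consequently $|z|+|\varphi|\le K(1+|c|)$. Since $\kappa_i>0$, \eqref{eq:offset} gives
\[
\tfrac{\mathrm d}{\mathrm dt}|c|\le K|\dot\vartheta|(1+|c|)
\]
almost everywhere. Gr\"onwall's inequality and \eqref{eq:tv} bound $c$. This bounds $z$, $\varphi$, $\omega$, and the filter states, and proves (a).

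\emph{Step 4: convergence.}
Suppose the bounds hold for all $t$. Then $\vartheta$ converges by \eqref{eq:tv}, and $\psi\to0$ because $\psi,\dot\psi\in L^2(0,\infty)$. Moreover, $\dot\vartheta_i^\T\varphi_i\in L^1(0,\infty)$ and
\[
\tfrac{\mathrm d}{\mathrm dt}|c_i|\le|\dot\vartheta_i^\T\varphi_i|-\kappa_i|c_i|,
\]
so $\kappa_i|c_i|$ is integrable. As $c_i$ is bounded, $\frac{\mathrm d}{\mathrm dt}\log\kappa_i=-\nu_i\kappa_ic_i^2$ is integrable too. Thus $\kappa_i$ decreases to a positive limit. The equation for $c_i$ is then exponentially stable with an integrable input, so $c_i\to0$. Equation \eqref{eq:level} completes the proof of (b).
\end{proof}

\section{Proof of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Choose $x\neq1$ strictly between $w_2/w_1$ and $\alpha_1/\alpha_2$. After exchanging labels if necessary, $x>1$. Let $W=\diag\{w_i\}$ and $M=\diag\{M_i\}$ with $M_i=w_iC_i/\alpha_i$. Set
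\[
\hat b_{12}=\frac{M_1x}{x-1},\quad \hat b_{20}=M_1x+M_2,\quad
L=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\quad
\hat L=\hat b_{12}L+\diag\{0,\hat b_{20}\}.
\]
The vector $u=(x,1)$ satisfies $\hat Lu=Mu$. The symmetric matrix $M^{-1/2}\hat LM^{-1/2}$ is not diagonal, so its two eigenvalues are distinct. Hence, for $\hat g=0$, $\lambda=\mathrm j$ is a simple root of
\begin{equation}\label{eq:pencil}
\det\big(\lambda^2M+\lambda\hat g\,WL\alpha^{-1}+\hat L\big),
\end{equation}
with left and right null vector $u$. Its derivative at $\hat g=0$ is
\[
\frac{\mathrm d\lambda}{\mathrm d\hat g}
=-\frac{(w_1x-w_2)(x/\alpha_1-1/\alpha_2)}{2u^\T Mu}>0 .
\]
Fix a small $\hat g>0$ for which \eqref{eq:pencil} has a root $\lambda_0$ with $\Re(\lambda_0)>0$.

Now take $b_{12}=\epsilon^2\hat b_{12}$, $b_{20}=\epsilon^2\hat b_{20}$, and $g=\epsilon\hat g$. Substitute $s=\epsilon\lambda$, $v=\epsilon v'$, and $q=\epsilon^2q'$ in \eqref{eq:fixed}--\eqref{eq:three}, and cancel the common power of $\epsilon$ in each equation. The coefficients are then analytic near $(\lambda,\epsilon)=(\lambda_0,0)$. At $\epsilon=0$, with $\theta=(\theta_1,\theta_2)$, the equations become
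\[
\theta_0=0,\qquad \lambda\theta=\alpha v',\qquad Wq'=\hat L\theta,\qquad \lambda Cv'=-q'-\hat gLv' .
\]
Near $\lambda_0$ their determinant is a nonvanishing multiple of \eqref{eq:pencil}. By Hurwitz's theorem, a root with positive real part persists for small $\epsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For constant $d$, \eqref{eq:small} holds with a suitable $K_1$ on the whole interval of existence. By Lemma~\ref{lem:est}(a) and $\frac{\mathrm d}{\mathrm dt}\kappa_i^{-1}=\nu_ic_i^2$, the solution stays in a compact subset of the state space on bounded time intervals. It therefore exists for all $t\geq0$. By Lemma~\ref{lem:est}(b), all states converge to a point inside the state space, which must be an equilibrium. Taking limits in \eqref{eq:law} gives \eqref{eq:droop}. This proves (i).

For (ii) we use the following consequence of the center-stable manifold theorem \cite[Thm.~2]{Lee}. If a continuously differentiable self-map of a manifold has an everywhere invertible derivative, then the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set. This applies to the time-one map of the closed loop. Thus, for almost every initial state, the Jacobian at the limit has no eigenvalue with positive real part.

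At an equilibrium, $\dot q$, $\dot\varphi$, and $c$ vanish. By \eqref{eq:adapt}, the rows of the Jacobian for $\vartheta$ and $\kappa$ are zero, and the rows for $c$ contain only the diagonal block $-\kappa$. The Jacobian is therefore block triangular, and its remaining diagonal block is the system matrix of the frozen closed loop.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Divide $\xi,q,\omega,v,c$, and the filter states by $\varepsilon$. In the new variables the controller is \eqref{eq:law}--\eqref{eq:adapt} with rates $\mu_{il}$ and $\nu_i$. The plant is its linearization \eqref{eq:plant} with
\[
d=\Delta_\varepsilon(z)\coloneqq
\begin{bmatrix}
\varepsilon^{-1}f(\varepsilon\xi,\varepsilon q,p)-A_0\xi-B_0q\\
\varepsilon^{-1}f_{\rm o}(\varepsilon\xi,p)-(C_\omega\xi,\,C_v\xi)
\end{bmatrix}.
\]
Let $K_p$ be the norm of the derivative of $(f,f_{\rm o})$ with respect to $p$ at the origin. On any fixed ball, Taylor's theorem gives $|\Delta_\varepsilon|\le K_p+O(\varepsilon)$ and a Lipschitz constant $O(\varepsilon)$, uniformly in $|p|\le\varepsilon$.

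Take $K_1=K_p+2$ and the corresponding $K$ from Lemma~\ref{lem:est}. Enlarge $K$ to bound $|z(0)|$, which is bounded uniformly for small $\varepsilon$ by \eqref{eq:law}. For small $\varepsilon$, \eqref{eq:small} holds strictly at $t=0$. As long as it holds, $|z|\le K$ and $\|\dot z\|_t\le K$, so
\[
|d|\le K_p+O(\varepsilon),\qquad \|\dot d\|_t(1+\|\dot\eta\|_t)\le O(\varepsilon)K(1+K).
\]
If $\varepsilon_0$ is small, both inequalities in \eqref{eq:small} therefore hold with a margin independent of $t$. By continuity they hold on the whole interval of existence, which is $[0,\infty)$ as in the previous proof. This gives the bound $K\varepsilon$ in the original variables.

By Lemma~\ref{lem:est}(b), $z-\Lambda(\vartheta^\infty)\Delta_\varepsilon(z)\to0$. The matrix $\Lambda$ is bounded on the box of gains. After reducing $\varepsilon_0$, the map $\Lambda(\vartheta^\infty)\Delta_\varepsilon$ thus has Lipschitz constant at most $1/2$ on $|z|\le K$. Hence
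\[
|z(t_1)-z(t_2)|\le\tfrac12|z(t_1)-z(t_2)|+o(1)\qquad(t_1,t_2\to\infty),
\]
and $z$ converges. The remaining claims follow as for Theorem~\ref{thm:main}(i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lf}]
Take $W=\diag\{w_i\}$. By (L2), Condition~\ref{c:static}.1 holds with a diagonal $Q$, whose entries are $M_k$ for AC areas and $a_jM_j$ for DC grids. At every equilibrium with $d=0$, \eqref{eq:lf} gives
\begin{equation}\label{eq:tellegen}
q^\T W(\omega-\alpha^\star v)=\sum_kD_k\bar\omega_k^2+\sum_ja_j\,\hat v_j^\T(L_{\rm dc}+D_{\rm dc})_j\,\hat v_j\ \ge\ \sum_kD_k\bar\omega_k^2,
\end{equation}
where the subscript $j$ denotes restriction to DC grid $j$. If $B^\T q=0$, there is an equilibrium with $\eta=0$, $\omega=Z_\omega(0)q$, and $v=Z_v(0)q$. Since $m\succ0$, Condition~\ref{c:static}.2 follows.

A null vector of $S(\alpha)$ defines an equilibrium with $m_iq_i=\alpha_iv_i-\bar\omega_k$ for $i\in\mathcal N_k$. It suffices to show that $\omega=v=0$, since then $q=0$ and, by (L2), $\eta=0$.

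If all $w_i=1$, eliminate $q$ from \eqref{eq:lf}. The resulting matrix acting on $(\bar\omega,\hat v)$ has nonpositive off-diagonal entries. Its column sums are the $D_k$ and the diagonal entries of $D_{\rm dc}$, which are nonnegative and not all zero. It is irreducible because the network is connected. An irreducible diagonally dominant matrix with one strictly dominant column is invertible \cite[Sec.~6.2]{HJ}, so $\bar\omega=0$ and $\hat v=0$.

For general $w_i$, put $\epsilon_i=1-\alpha_i^\star/\alpha_i<1$. Then $\omega_i-\alpha_i^\star v_i=\epsilon_i\bar\omega_k-(1-\epsilon_i)m_iq_i$, and \eqref{eq:tellegen} yields
\[
\sum_k\Big(D_k\bar\omega_k^2+\sum_{i\in\mathcal N_k}w_i\big[(1-\epsilon_i)m_iq_i^2-\epsilon_iq_i\bar\omega_k\big]\Big)\le0 .
\]
Since $\epsilon_i^2/(1-\epsilon_i)=(\alpha_i-\alpha_i^\star)^2/(\alpha_i\alpha_i^\star)$, inequality \eqref{eq:reserve} makes this quadratic form positive definite. Hence $\bar\omega=0$ and $q=0$, and so $v=0$.
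\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gfm}]
Each DC grid is a passive circuit with a strictly proper impedance. An undamped mode carries no line current and so has a constant uniform voltage. The grid is therefore asymptotically stable if it is regulated. Otherwise its only marginal mode is a simple eigenvalue at zero, with impedance residue $\one\one^\T/M_j$, where $M_j$ is the total capacitance.

For an AC area with Laplacian $L_{\rm ac}$, the impedance is the converter block of
\[
\big(L_{\rm ac}/s+\diag\{y_b(s)\}\big)^{-1},
\]
with $y_b=0$ at the converters. Delete from $L_{\rm ac}$ the rows and columns of the buses with $sy_b\to\infty$. At least one is deleted, so the remaining matrix is positive definite. As $s\to\infty$, the impedance divided by $s$ tends to the converter block of its inverse. Thus $X=X^\T\succ0$.

For type (A1), the impedance has no pole in the closed right half-plane and equals $\one\one^\T/\sum_by_b(0)$ at $s=0$.

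For type (A2), the impedance is positive real. Suppose $(L_{\rm ac}/s+\diag\{y_b\})x=0$ with $\Re(s)\ge0$ and $s\neq0$. Multiplying by $x^*$ and taking real parts shows that $x$ vanishes away from the converters. The converter block of $L_{\rm ac}$ is invertible, so $x=0$. At $s=0$ the impedance has a simple pole with residue $\one\one^\T/M_k$, where $M_k=\sum_by_b'(0)$. This is positive, because a nonzero positive real function has a positive derivative at a zero at the origin.

Hence Condition~\ref{c:stable} holds, and the load flow is standard with $w_i=1$. Lemma~\ref{lem:lf} gives Condition~\ref{c:static} with $W=I$ and with $\alpha^\star$ constant on each DC grid. Removing the poles at $0$ and $\infty$ from a positive real matrix leaves a positive real matrix, since their terms have zero Hermitian part on the imaginary axis. Therefore $Z_\omega(0)$ and $-\alpha^\star Z_v(0)$ have positive semidefinite symmetric parts, and Condition~\ref{c:gfm} holds.

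If all $y_b$ are positive real, then so is $Z$, and the inequality of Lemma~\ref{lem:ref} holds with $T=h^\star=0$ and $\varrho=\min_im_i$. The proofs of Lemma~\ref{lem:est} and Theorem~\ref{thm:main} then apply with $\vartheta_i=\alpha_i$ and $\varphi_i=v_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:box}]
The plant is a cascade of the stable AC areas and the DC grids, so Condition~\ref{c:stable} and (L1) hold. The null vectors of $A_0$ are spanned by the uniform voltages on the unregulated DC grids.

Write the AC areas as $\dot x=A_{\rm a}x+B_{\rm a}q$ and $P=C_{\rm a}x+D_{\rm a}q$. Unit steady-state gain implies $P-q=C_{\rm a}A_{\rm a}^{-1}\dot x$. For an unregulated DC grid $j$ with capacitances $C_b$ and $M_j=\sum_bC_b$, set
\[
M_j\eta_j=\sum\nolimits_bC_b\hat v_b+\sum\nolimits_{i\in\mathcal N_j}(C_{\rm a}A_{\rm a}^{-1}x)_i .
\]
Then $M_j\dot\eta_j=-\sum_{i\in\mathcal N_j}q_i$, and $\eta_j=1$ at the uniform unit voltage on grid $j$. This is (L2), and Lemma~\ref{lem:lf} applies.
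\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loaded}]
The plant is a cascade of the current loops, the DC grid, and the AC areas. Its only marginal mode is a simple eigenvalue at zero. As in the previous proof, $M\dot\eta=-\one^\T q$, where $M$ is the total capacitance. At an equilibrium of the linearization,
\[
D_i\omega_i=V_iq_i+J_iv_i,\qquad L_{\rm dc}\hat v=-\hat q .
\]
Thus $R_v=\one$ and $(R_\omega)_i=J_i/D_i$.

For any gains $\alpha_i\in I_i$, let $w_i=(\alpha_i-J_i/D_i)^{-1}>0$. Then $W(R_\omega-\alpha R_v)=-\one=BM$. At every equilibrium,
\[
q^\T W(\omega-\alpha v+mq)=\sum\nolimits_iw_i(m_i+V_i/D_i)q_i^2+\hat v^\T L_{\rm dc}\hat v .
\]
This proves Conditions~\ref{c:static}.1 and~\ref{c:static}.2 with $\alpha^\star=\alpha$. For a null vector of $S(\alpha)$ the left side vanishes, so $q=0$. Then $(R_\omega-\alpha R_v)\eta=0$, which gives $\eta=0$. Since $\alpha$ was arbitrary, Condition~\ref{c:static}.3 holds.
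\end{proof}

\end{document}
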